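# When Is Self-Training an Entropy Descent? Additive Losses, Diffusion Weightings, and Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Yadav [1] proved that likelihood training on power-tempered samples follows the gradient of a Rényi entropy. They asked what becomes of this identity for score-based objectives and realistic samplers. We extend their theorem to an infinite-dimensional class of losses, which we call additive, and to training steps of any size. On four or more outcomes the extension is sharp. A regular proper loss has an entropy at two temperatures if and only if it is locally additive, and it then has one at every temperature.

For diffusion training we prove a dichotomy. Under power tempering, an entropy exists exactly when the noise levels carry the likelihood weighting. For every other weighting, self-training can cycle, and every smooth vector field on a ball is, up to a constant factor, the synthetic gradient of some model family. The same holds for finite-step DDIM under every weighting. Token-level temperature sampling realizes every field in a dimension that grows exponentially with the sequence length.

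## 1 Introduction

A generative model that is fine-tuned on its own samples moves in a direction set by its sampler and its loss. NEON [2] uses this direction as a correction. It fine-tunes $\theta_r$ to $\theta_s$ and returns $\theta_r-w(\theta_s-\theta_r)$ for some $w>0$. Understanding the method requires knowing what the displacement measures.

Goyal and Yadav answered this for negative log-likelihood (NLL) training and the power-tempering sampler
$$S_\alpha(p)=p^\alpha/Z_\alpha,\qquad Z_\alpha=\int p^\alpha,\qquad \alpha>1.$$
By [1, Theorem 1], the synthetic gradient in every model family is
$$r_s=\frac{\alpha-1}{\alpha}\nabla_\theta H_\alpha(p_\theta),\qquad H_\alpha=\frac{\log Z_\alpha}{1-\alpha}.\tag{1}$$
One functional therefore describes self-training and its reversal, whatever the architecture. Extensions to score-based losses and finite-step samplers are left open in [1, Section 6].

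We determine how far (1) extends. A vector field in high dimension is rarely proportional to a gradient, so the question is one of integrability. The integrability equations turn out to be solvable, both for proper losses on a finite set and for weighted diffusion losses.

**Contributions.**

1. **An entropy for every additive loss.** Theorem 1 contains (1) as a special case. It also gives an exact identity for finite displacements, which applies to any optimizer.
2. **A matching converse.** Theorem 3 shows that the locally additive losses are the only regular proper losses with an entropy at two temperatures. One temperature is not enough for this conclusion.
3. **Diffusion losses and practical samplers.** Theorem 6 decides whether an entropy exists for each noise weighting, under both power tempering and finite-step DDIM. Proposition 8 treats token-level temperature. In the negative cases we realize arbitrary dynamics exactly.

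## 2 Direction of self-training under a general loss

Let $\ell(p,x)$ be the loss of a positive density $p$ at the observation $x$, and let $S$ be a sampler. On a smooth model family, the synthetic gradient is
$$r_s(\theta)=\nabla_{\theta'}\,\mathbb E_{S(p_\theta)}\,\ell(p_{\theta'},X)\Big|_{\theta'=\theta}.$$
Repeated short rounds of self-training follow $\dot\theta=-r_s(\theta)$, and reversal moves along $+r_s$. We record $r_s$ as the one-form
$$\omega=\sum_i r_{s,i}\,d\theta_i .$$
By the chain rule, the form of a subfamily is the pullback of $\omega$.

We use three properties of the pair $(\ell,S)$.

- It *has an entropy* if there are functionals $\mathcal E$ and $C>0$ such that $r_s=\nabla_\theta\mathcal E(p_\theta)/C(p_\theta)$ in every family.
- It *has a cycle* if $r_s$ is a nonzero constant on some smooth identifiable family indexed by a circle.
- It is *$k$-universal* if, for every smooth vector field $b$ on the closed unit ball of $\mathbb R^k$ and all small $\varepsilon>0$, some smooth identifiable family indexed by that ball has $r_s=\varepsilon^2b$.

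On a cycle, self-training keeps returning to its starting point, under any continuous positive preconditioner. A cycle therefore excludes an entropy.

### 2.1 A quadratic-loss example

Take $K\ge4$ outcomes, the Brier loss $\ell_i(p)=\frac12\sum_jp_j^2-p_i$, and the sampler $S_\alpha$. Then
$$\omega=\tfrac12\,dZ_2-\frac{dZ_{\alpha+1}}{(\alpha+1)Z_\alpha},\qquad 
\omega\wedge d\omega=\frac{dZ_2\wedge dZ_\alpha\wedge dZ_{\alpha+1}}{2(\alpha+1)Z_\alpha^2}.$$
For $\alpha=2$ there is an entropy, because $\omega=Z_2^{-1}\,d(Z_2^2/4-Z_3/3)$.

For any other $\alpha>1$, the vectors $(1)_i$, $(p_i)_i$, $(p_i^{\alpha-1})_i$ and $(p_i^\alpha)_i$ are linearly independent whenever $p$ has four distinct entries. At such points $\omega\wedge d\omega\ne0$, and Lemma 2 below gives a cycle. Thus even a strictly proper loss with an exactly tempered sampler need not have an entropy.

### 2.2 Additive losses and their entropy direction

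Let $\mu$ be any reference measure. Call $\ell$ *additive* if
$$\int U\bigl(x,\ell(p,x)\bigr)\,d\mu=\text{const},\qquad u\bigl(x,\ell(p,x)\bigr)=W(p)\,p(x),\tag{2}$$
where $u(x,y)=-\partial_yU(x,y)$ is positive and continuous in $y$ on an interval, and $W(p)>0$. On finite sets, these equations describe the utility-based market makers of Chen and Pennock [3].

If $u$ is nonincreasing in $y$, the loss is proper. Indeed, $U$ is then convex in $y$, so (2) gives $0\ge-W(p)\,\mathbb E_p[\ell(p',X)-\ell(p,X)]$.

The class is infinite-dimensional. On a finite set, take any continuous strictly decreasing $u$ from $\mathbb R$ onto $(0,\infty)$ that is integrable at $+\infty$. Put $U(y)=\int_y^\infty u$ and $\ell_i=u^{-1}(Wp_i)$, where $W$ is the unique solution of $\sum_iU(\ell_i)=1$.

Choose $V$ with $\partial_yV=u^\alpha$, and define
$$\mathcal E_\alpha(p)=\int V\bigl(x,\ell(p,x)\bigr)\,d\mu,\qquad C_\alpha(p)=W(p)^\alpha Z_\alpha(p).$$

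**Theorem 1 (Additive losses record an entropy direction).** *Let $\ell$ be additive, let $q=S_\alpha(p)$, and assume that the integrals below are finite.*

*(i) In every family that permits differentiation under the integral,*
$$\boxed{\,r_s(\theta)=\nabla_\theta\mathcal E_\alpha(p_\theta)\,/\,C_\alpha(p_\theta).\,}$$

*(ii) For every density $p'$,*
$$\mathcal E_\alpha(p')-\mathcal E_\alpha(p)=C_\alpha(p)\,\mathbb E_q\bigl[\ell(p',X)-\ell(p,X)\bigr]-B(p,p'),$$
*where*
$$B(p,p')=\int\!\!\int_{\ell(p,x)}^{\ell(p',x)}\bigl[u(x,\ell(p,x))^\alpha-u(x,y)^\alpha\bigr]\,dy\,d\mu .$$
*If $u$ is nonincreasing in $y$, then $B\ge0$. In that case every update that lowers the synthetic risk also lowers $\mathcal E_\alpha$.*

*Proof.* By (2), $u(x,\ell(p,x))^\alpha=C_\alpha(p)\,q(x)$. Hence $\nabla_\theta\mathcal E_\alpha=\int u^\alpha\,\nabla_\theta\ell\,d\mu=C_\alpha r_s$, which is (i).

For (ii), write the increment of $V$ as the integral of $u(x,y)^\alpha$ from $\ell(p,x)$ to $\ell(p',x)$. Add and subtract $u(x,\ell(p,x))^\alpha$ in the integrand, and integrate over $x$. When $u$ is nonincreasing, the inner integral in $B$ is nonnegative for either order of its endpoints. ∎

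NLL is the case $u(y)=e^{-y}$, $W=1$. It has $\mathcal E_\alpha=-Z_\alpha/\alpha$, and (i) becomes (1).

The pseudospherical loss $\ell=-(p/\|p\|_{1+\gamma})^\gamma$ with $\gamma>0$ is the case $u(y)=(-y)^{1/\gamma}$. It has
$$\mathcal E_\alpha(p)=-\frac{\gamma}{\alpha+\gamma}\left(\frac{\|p\|_{\alpha+\gamma}}{\|p\|_{1+\gamma}}\right)^{\alpha+\gamma}.$$
Self-training with this loss therefore lowers the Rényi entropy of order $(\alpha+\gamma)/(1+\gamma)$ of the distribution $S_{1+\gamma}(p)$.

## 3 Geometry of the self-training form

An entropy forces $\omega\wedge d\omega=0$. To describe what happens when this fails, we use Darboux's theorem [4, Theorem 2.5.1]. It states that if a smooth one-form on a $(2k+1)$-dimensional manifold satisfies $\omega\wedge(d\omega)^k\neq0$ at a point, then there are coordinates centered at that point in which
$$\omega=dz+\sum_{i=1}^ky_i\,dx_i .$$

**Lemma 2 (Non-integrability gives cycles).** *Suppose that $\omega\wedge(d\omega)^k\ne0$ at a point of a smooth identifiable family, where $k\geq1$. Then $(\ell,S)$ has a cycle and is $k$-universal, through subfamilies arbitrarily close to that point. Moreover, any smooth functional $\mathcal E$ with $d\mathcal E\neq0$ at that point is strictly increased by self-training in some subfamily.*

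*Proof.* Restrict to a $(2k+1)$-dimensional subfamily on which the form is still nonzero, and take Darboux coordinates. The embedding $(x,y,z)=(\varepsilon\theta,\varepsilon b(\theta),0)$ pulls $\omega$ back to $\varepsilon^2\sum_ib_i\,d\theta_i$. The circle
$$x_1=\varepsilon\sin\theta,\qquad y_1=\varepsilon\cos\theta,\qquad z=-\tfrac14\varepsilon^2\sin2\theta,$$
with the other coordinates zero, pulls it back to $\frac12\varepsilon^2d\theta$.

If $\omega$ were a multiple of $d\mathcal E$ throughout a neighborhood, then $\omega\wedge d\omega$ would vanish there. So at some point the two forms are independent, and there is a direction $v$ with $\omega[v]<0<d\mathcal E[v]$. On a short curve tangent to $v$, self-training increases $\mathcal E$. ∎

### 3.1 Which losses have an entropy

Let $\Delta$ be the open simplex on $K$ outcomes. A smooth loss $\ell:\Delta\to\mathbb R^K$ is *regular proper* if, for each $q\in\Delta$, the risk $p\mapsto\sum_iq_i\ell_i(p)$ is minimized at $q$ with positive definite Hessian. It is *locally additive* if each point of $\Delta$ has a neighborhood on which (2) holds with a smooth $u$.

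**Theorem 3 (Classification of losses).** *For a regular proper loss on $K\ge4$ outcomes, the following are equivalent.*

*(a) The loss is locally additive.*

*(b) For every $\alpha>1$, the pair $(\ell,S_\alpha)$ has a smooth entropy on all of $\Delta$.*

*(c) For two distinct exponents $\alpha,\beta>1$, neither $(\ell,S_\alpha)$ nor $(\ell,S_\beta)$ has a cycle.*

A loss that is not locally additive thus cycles for all $\alpha>1$ with at most one exception. The Brier loss shows that the exception can occur.

Two stronger requirements single out NLL.

**Proposition 4 (Characterizations of NLL).** *A regular proper loss on $K\ge4$ outcomes has the form $\ell_i=-\lambda\log p_i+b_i$, with constants $\lambda>0$ and $b_i$, under either of the following conditions.*

*(i) For two distinct exponents $\alpha>1$, the functional $H_\alpha$ is an entropy of $(\ell,S_\alpha)$.*

*(ii) No mode-seeking sampler $q_i\propto p_iL(p_i)$, with $L$ smooth, positive and increasing, produces a cycle.*

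Part (i) is a converse to (1). Part (ii) is a converse to the potential theory for density reweighting in [1, Appendix A.1]. Theorem 3 and Proposition 4 are proved in Appendix A.

### 3.2 Model correction

The entropy also decides whether reversal moves the model toward a target $p_\star$.

**Corollary 5 (Correction criterion).** *Let $\ell$ be regular proper, let $(\ell,S)$ have an entropy $\mathcal E$, and put $q=S(p)$. Then*
$$\frac{d}{dw}\,\mathbb E_{p_\star}\ell\bigl(p-w(q-p),X\bigr)\Big|_{w=0}=-\frac{d\mathcal E_p[p_\star-p]}{C(p)} .$$
*So reversal lowers the data risk to first order exactly when $d\mathcal E_p[p_\star-p]>0$.*

*Proof.* Propriety gives $\sum_ip_i\,d\ell_i=0$. Differentiating this identity shows that the Hessian of the risk at its minimum is $g(h,h')=-\sum_ih_i\,d\ell_i[h']$, so $g$ is symmetric. The left side therefore equals $g(p_\star-p,q-p)=g(q-p,p_\star-p)=-\omega[p_\star-p]$. ∎

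For NLL and $S_\alpha$, this is the criterion $\mathbb E_{p_\star}p^{\alpha-1}<\mathbb E_pp^{\alpha-1}$ of [1, Section 4.1].

## 4 Diffusion losses and practical samplers

### 4.1 Score matching and DDIM

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. We work with densities $p=\phi(1+f)$, where $\mathbb E_\phi f=0$, $\sup|f|<1$, and all derivatives of $f$ are bounded. Write $p_t$ for the density of $X+\sqrt t\,\xi$, where $X\sim p$ and $\xi\sim\phi$ are independent. Other Gaussian noise schedules reduce to this one by rescaling.

A *weighting* is a nonzero measure $\nu$ on $[0,\infty)$ with $\int(1+t)^{-2}\,\nu(dt)<\infty$. Atoms are allowed. With the Hyvärinen score $\mathsf Hp=\nabla\!\cdot\!\nabla\log p+\frac12|\nabla\log p|^2$, define
$$\ell_\nu(p,x)=\int\mathbb E\bigl[(\mathsf Hp_t-\mathsf H\phi_t)(x+\sqrt t\,\xi)\bigr]\,\nu(dt).\tag{3}$$
At each level $t>0$, the mean of the integrand under $q$ is $\frac12\mathbb E_{q_t}|\nabla\log p_t-\nabla\log q_t|^2$, up to a term free of $p$ [5, 6]. So (3) is the weighted denoising objective, as used in [1, Appendix A.4]. The *likelihood weightings* [7] are the measures $\nu=\lambda\,dt$ with $\lambda>0$.

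Besides $S_\alpha$, we consider DDIM [8] on a grid $t_0>\dots>t_N=0$, with $N\geq1$ steps and score multiplier $\zeta\ge1$:
$$x_{i+1}=x_i+h_i\nabla\log p_{t_i}(x_i),\qquad h_i=\zeta\bigl(t_i-\sqrt{t_it_{i+1}}\bigr).\tag{4}$$
The sampler starts from $x_0\sim\mathcal N(0,(1+t_0)I)$, which is the standard normal prior in variance-preserving units, and it emits $x_N$. We assume $h_i<1+t_i$. This is automatic for $\zeta=1$.

**Theorem 6 (Diffusion dichotomy).** *Fix $d\ge1$, $\alpha>1$ and a weighting $\nu$.*

*(i) If $\nu=\lambda\,dt$, then $(\ell_\nu,S_\alpha)$ satisfies $r_s=\lambda\frac{\alpha-1}{\alpha}\nabla_\theta H_\alpha(p_\theta)$.*

*(ii) For every other $\nu$, the pair $(\ell_\nu,S_\alpha)$ has a cycle and is $k$-universal for every $k$.*

*(iii) For every $\nu$, including the likelihood weightings, $\ell_\nu$ with the sampler (4) has a cycle and is $k$-universal for every $k$.*

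*In (ii) and (iii) there is also a family in which self-training strictly increases $H_\alpha$. All these families can be chosen so that $p_\theta/\phi$ is a finite trigonometric sum, uniformly as close to $1$ as desired.*

The proof is in Appendix B. Under power tempering, it gives
$$\boxed{\ \text{diffusion self-training has an entropy}\iff\nu\text{ is a likelihood weighting.}\ }$$
Universality includes, for example, a three-parameter family whose self-training flow is a rescaled Lorenz system.

**Remark 7 (Gaussian families do not detect the failure).** For the model $\mathcal N(0,\Sigma)$ and centered data with covariance $\Sigma'$, the risk at level $t$ is, up to a constant,
$$\tfrac12\operatorname{tr}\bigl[(\Sigma+tI)^{-2}(\Sigma'+tI)\bigr]-\operatorname{tr}(\Sigma+tI)^{-1}.$$
Differentiating in $\Sigma$ and then setting $\Sigma'=\Sigma/\alpha$ gives
$$\omega=\frac{\alpha-1}{\alpha}\,d\operatorname{tr}F_\nu(\Sigma),\qquad F_\nu'(x)=\int\frac{x}{(x+t)^3}\,\nu(dt).$$
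Every weighting therefore has a potential on centered Gaussians. The cycles in (ii) need non-Gaussian perturbations, although these can be arbitrarily small.

### 4.2 Token-level temperature

An autoregressive sampler tempers one conditional at a time. On sequences of length $T\ge2$ over $m\ge2$ symbols, it emits
$$q(x)=\prod_{t=1}^TS_\alpha\bigl(p(\cdot\mid x_{<t})\bigr)(x_t).$$

**Proposition 8 (Token-level tempering).** *Under NLL training,*
$$r_s(\theta)=\frac{\alpha-1}{\alpha}\sum_{t=1}^T\mathbb E_q\Bigl[\nabla_\theta H_\alpha\bigl(p_\theta(\cdot\mid X_{<t})\bigr)\Bigr].$$
*This pair has a cycle and is $k$-universal for every $1\le k<m^{T-1}$.*

*Proof.* The formula follows by applying (1) to each conditional and averaging over prefixes.

Let $n=m^{T-1}$, and let $y_1,\dots,y_n$ be the $q$-probabilities of the prefixes of length $T-1$. Token-level tempering is inverted by using the exponent $1/\alpha$. Hence $y_1,\dots,y_{n-1}$ are smooth coordinates for the model's law of the first $T-1$ tokens.

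Let the final conditional after prefix $i$ move along a curve parametrized by its Rényi entropy $H^{(i)}$. On the resulting $(2n-1)$-dimensional family,
$$\frac{\alpha}{\alpha-1}\,\omega=\sum_{i<n}\beta_i(y)\,dy_i+dH^{(n)}+\sum_{i<n}y_i\,d\bigl(H^{(i)}-H^{(n)}\bigr),$$
where the first sum collects the terms with $t<T$. Change coordinates to $y_i$, $x_i=H^{(i)}-H^{(n)}-\beta_i(y)$ and $z=H^{(n)}+\sum_{i<n}\beta_i(y)y_i$. The right side becomes $dz+\sum_{i<n}y_i\,dx_i$. So $\omega\wedge(d\omega)^k\ne0$ for $k<n$, and Lemma 2 applies. ∎

In particular, two binary tokens already allow a cycle.

## 5 Limitations and future work

All results concern population gradients. The negative results range over model families, as (1) does. They rule out an architecture-independent entropy, but they do not show that a given trained network cycles. The realized dynamics are slowed by the factor $\varepsilon^2$, and we do not quantify how well entropy descent approximates self-training for nearly likelihood weightings.

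Theorem 3 needs a finite set of at least four outcomes. It does not classify the losses that, like the Brier loss, have an entropy at exactly one temperature. Guidance and truncation are not treated.

## 6 Relation to prior work

The closest result is (1), from [1]. A companion paper [9] writes the denoising gradient, to first order in $\alpha-1$, as the gradient of a potential that is frozen at the reference checkpoint. Theorem 6(ii) shows that these frozen potentials cannot be replaced by a single functional unless $\nu$ is a likelihood weighting. Theorem 6(i) follows from (1) and the known relation between denoising and likelihood [7, 10].

For NLL on a single context, Theorem 1(ii) is closely related to the decomposition of the self-distillation loss by Zhang et al. [11]. The difference between token-level and global tempering is analyzed in [12]. Stop-gradient updates are known not to be gradient fields in general [13]. Universality theorems have been proved for potential wells [14] and for replicator dynamics [15].

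The construction of additive losses is due to Chen and Pennock [3], and Theorem 3 gives a new characterization of this class. The link between integrability, entropy and the absence of cycles comes from Carathéodory's thermodynamics and Ville's utility theory; see Hurwicz and Richter [16]. The last step in the proof of Theorem 3 parallels classical arguments about additive preferences [17].

## 7 Conclusion

The Rényi identity is one instance of a law that holds for all additive losses. Among regular proper losses on four or more outcomes, local additivity is also necessary as soon as two temperatures are considered. Reweighted diffusion losses, finite-step DDIM and token-level temperature all fall outside this law. An entropy interpretation of reversal in those settings has to rest on further assumptions about the model family.

## Appendix A. Classification of proper losses

### A.1 A symmetric matrix attached to the loss

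Put $e_i=p_i\,d\ell_i$. As in Corollary 5, $\sum_ie_i=0$ and the Hessian of the risk is $g=-\sum_idp_i\otimes d\ell_i$. Since $g$ is positive definite, the $e_i$ span the cotangent space, which has dimension $K-1$. So $\sum_ie_i=0$ is their only linear relation. Because $K\ge4$, any three of the $d\ell_i$ are independent.

Write
$$d\log p_i=\sum_jA_{ij}e_j .$$
Each row of $A$ is determined up to adding a common number to its entries. Fix these numbers by requiring $A_{KK}=0$ and then $A_{iK}=A_{Ki}$ for $i<K$. This makes $A$ smooth on $\Delta$. Symmetry of $g$ gives
$$0=\sum_id\log p_i\wedge e_i=\sum_{i<j<K}(A_{ji}-A_{ij})\,e_i\wedge e_j,$$
so $A$ is symmetric.

### A.2 Proof of Theorem 3

Consider the following condition.

> $(\ast)$ There are smooth functions $a_i$ on $\Delta$ such that the form $\sigma=a_i\,d\ell_i-d\log p_i$ does not depend on $i$.

The implication (b) ⇒ (c) is immediate. We show that each of (a) and (c) implies $(\ast)$, and that $(\ast)$ implies both (a) and (b).

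**(a) implies $(\ast)$.** Locally $u_i(\ell_i)=Wp_i$, so $(\ast)$ holds locally with $a_i=(\log u_i)'(\ell_i)$ and $\sigma=d\log W$. The equations $d\log(p_i/p_j)=a_i\,d\ell_i-a_j\,d\ell_j$ determine the $a_i$ uniquely. Hence the local choices agree on overlaps.

**(c) implies $(\ast)$.** Let $D_i=p_i^{\alpha-1}$ and $D_{ij}=D_i-D_j$. The form $\vartheta_\alpha=Z_\alpha\omega=\sum_ip_i^\alpha\,d\ell_i$ satisfies
$$\vartheta_\alpha=\sum_iD_ie_i,\qquad d\vartheta_\alpha=\alpha\sum_iD_i\,d\log p_i\wedge e_i=-\alpha\sum_{i<j}D_{ij}A_{ij}\,e_i\wedge e_j .$$
By Lemma 2, the absence of cycles gives $\vartheta_\alpha\wedge d\vartheta_\alpha=0$ everywhere.

Choose four indices and call them $1,2,3,4$. The tangent vectors annihilated by all the other $e_j$ are identified, through $(e_1,\dots,e_4)$, with the hyperplane $e_1+\dots+e_4=0$ in $\mathbb R^4$. A three-form on $\mathbb R^4$ vanishes on this hyperplane exactly when its wedge with $e_1+\dots+e_4$ is zero. Since $(\sum_ie_i)\wedge\sum_jD_je_j=-\sum_{i<j}D_{ij}\,e_i\wedge e_j$, we obtain
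$$D_{12}D_{34}\,G_1-D_{13}D_{24}\,G_2+D_{14}D_{23}\,G_3=0,$$
where
$$G_1=A_{12}+A_{34},\qquad G_2=A_{13}+A_{24},\qquad G_3=A_{14}+A_{23}.$$
Direct expansion gives $D_{13}D_{24}=D_{12}D_{34}+D_{14}D_{23}$. At points with distinct entries, the equation therefore reads
$$\chi_\alpha\,(G_1-G_2)+(G_3-G_2)=0,\qquad \chi_\alpha=\frac{D_{12}D_{34}}{D_{14}D_{23}}.\tag{5}$$
The same equation holds for $\beta$, with the same $G_1,G_2,G_3$.

The cross-ratios $\chi_\alpha$ and $\chi_\beta$ differ on an open dense subset of $\Delta$. To see this, clear denominators in $\chi_\alpha-\chi_\beta$. The result is homogeneous and real-analytic on the positive orthant. It is not identically zero, because
$$\chi_\alpha\to\bigl((p_2/p_3)^{\alpha-1}-1\bigr)^{-1}\qquad\text{as }p_1\to\infty,\ p_4\to0 .$$
On that dense subset, (5) gives $G_1=G_2=G_3$. By continuity,
$$A_{ij}+A_{kl}=A_{ik}+A_{jl}\quad\text{on }\Delta,\text{ for all distinct }i,j,k,l .$$

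It follows that $w_i=\frac12(A_{ij}+A_{ik}-A_{jk})$ does not depend on the choice of distinct $j,k\ne i$, and that $A_{ij}=w_i+w_j$ for $i\neq j$. Using $\sum_je_j=0$, we get
$$d\log p_i=(A_{ii}-2w_i)\,p_i\,d\ell_i+\sum_jw_je_j ,$$
which is $(\ast)$.

**$(\ast)$ implies (a) and (b).** We have $d\sigma=da_i\wedge d\ell_i$, so $d\sigma\wedge d\ell_i=0$ for every $i$. A two-form whose wedge with each of three independent one-forms vanishes is zero. Thus $\sigma$ is closed. Since $\Delta$ is convex, $\sigma=d\log W$ for a smooth $W>0$ on $\Delta$.

Now $d\log(Wp_i)=a_i\,d\ell_i$ and $d\ell_i\ne0$. So locally $Wp_i=u_i(\ell_i)$ for a smooth positive function $u_i$. Moreover $\sum_iu_i(\ell_i)\,d\ell_i=W\sum_ie_i=0$, so $\sum_iU_i(\ell_i)$ is locally constant. This proves (a).

The form $W^\alpha\vartheta_\alpha$ is defined on all of $\Delta$. Locally it equals $\sum_iu_i(\ell_i)^\alpha\,d\ell_i$, so it is closed. It is therefore $d\mathcal E_\alpha$ for a smooth function $\mathcal E_\alpha$ on $\Delta$, and $\omega=d\mathcal E_\alpha/(W^\alpha Z_\alpha)$. This proves (b). ∎

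### A.3 Proof of Proposition 4

Either hypothesis implies (c), so $(\ast)$ holds. It suffices to show that all the $a_i$ equal one function $a$. In that case, averaging $(\ast)$ with weights $p_i$ gives $\sigma=0$, so $d\log p_i=a\,d\ell_i$. Then $da\wedge d\ell_i=0$ for all $i$, and $a$ is a nonzero constant. Positivity of $g$ gives $a<0$, which is the claimed form.

(i) Multiply $(\ast)$ by $q_i-p_i$ and sum over $i$. This gives
$$\alpha^{-1}d\log Z_\alpha=\sum_i(q_i-p_i)\,a_i\,d\ell_i .$$
By hypothesis, at each point this is a multiple $m\,\omega$ of $\omega=\sum_i(q_i-p_i)\,d\ell_i$. The only relation among the $d\ell_i$ then gives a number $m'$ with
$$(D_i/Z_\alpha-1)(a_i-m)=m'\qquad\text{for all }i .$$

Work on the dense set where the entries of $p$ are distinct, $\chi_\alpha\ne\chi_\beta$, and $q_i\ne p_i$ for all $i$ and both exponents. If $m'\ne0$, then the $a_i$ are the images of the $D_i$ under a Möbius map, so $a_1,\dots,a_4$ have cross-ratio $\chi_\alpha$. This cannot hold for both exponents. Hence $m'=0$ for one of them, and the $a_i$ are all equal. Continuity extends this to $\Delta$.

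(ii) Since $W^\alpha\vartheta_\alpha$ is closed, $d\vartheta_\alpha=-\alpha\,\sigma\wedge\vartheta_\alpha$. For the sampler $q\propto p^\alpha+p^\beta$, the form $\omega$ is a positive multiple of $\vartheta_\alpha+\vartheta_\beta$. Lemma 2 gives
$$0=(\vartheta_\alpha+\vartheta_\beta)\wedge d(\vartheta_\alpha+\vartheta_\beta)=(\beta-\alpha)\,\sigma\wedge\vartheta_\alpha\wedge\vartheta_\beta .$$
Where $p$ has four distinct entries, $\vartheta_2,\vartheta_3,\vartheta_4$ are independent, by the Vandermonde determinant. The form $\sigma$ lies in the span of each two of them, so $\sigma=0$ there, and by continuity everywhere. Then $\sum_ia_ie_i=\sum_idp_i=0$, which forces the $a_i$ to be equal. ∎

## Appendix B. Proof of Theorem 6

Throughout, let $\rho=(1+t)^{-1}$ and $Q_tf(y)=\mathbb E f(\rho y+\sqrt{1-\rho}\,\xi)$. For $p=\phi(1+f)$, Gaussian conditioning gives $p_t=\phi_t(1+Q_tf)$. Put $\psi_t=\log(1+Q_tf)$.

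### B.1 The likelihood weighting

The heat equation gives
$$\frac{d}{dt}\,\mathbb E\log p_t(x+\sqrt t\,\xi)=\mathbb E\,\mathsf Hp_t(x+\sqrt t\,\xi),$$
and likewise for $\phi$. The integrand of (3) is therefore the $t$-derivative of $\mathbb E\psi_t(x+\sqrt t\,\xi)$. By bounded convergence, this expectation tends to $\log(1+\mathbb E_\phi f)=0$ as $t\to\infty$. So for $\nu=\lambda\,dt$ we have $\ell_\nu(p,x)=-\lambda\log\bigl(p(x)/\phi(x)\bigr)$, and (i) follows from (1).

### B.2 A trigonometric family

For (ii) and (iii) it is enough to treat $d=1$. If $f$ depends only on the first coordinate, then so does $\ell_\nu$, and both samplers act coordinatewise.

Define
$$\Phi_s(x)=e^{\mathrm isx+s^2/2},\qquad f_s=\operatorname{Im}\Phi_s,\qquad f_\circ=\operatorname{Re}\Phi_1-1 .$$
For distinct positive frequencies $s_1,\dots,s_n$ and small $z\in\mathbb R^{n+1}$, the densities
$$p_z=\phi\Bigl(1+z_0f_\circ+\sum_{j=1}^nz_jf_{s_j}\Bigr)$$
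form an identifiable family. We will choose the frequencies so that $\omega\wedge(d\omega)^k\neq0$ at $z=0$.

Gaussian integration by parts turns (3) into
$$\ell_\nu(p,x)=\int\mathbb E\Bigl[\bigl(\tfrac12(\psi_t')^2+\rho\,\psi_t''-\rho\,x\,\psi_t'\bigr)(x+\sqrt t\,\xi)\Bigr]\,\nu(dt),\tag{6}$$
where the factor $x$ is not shifted. On our family, $\psi_t'$ and all its derivatives in space and in $z$ are uniformly $O(\rho)$. So the integrand of (6) and all its derivatives are $O(\rho^2(1+|x|))$.

The density $S_\alpha(p_z)$ and its $z$-derivatives are $O(\phi^\alpha)$. The DDIM output is $O(1+|x_0|)$, and its $z$-derivatives are bounded. For both samplers, dominated convergence now shows that
$$F(z,z')=\mathbb E_{S(p_z)}\,\ell_\nu(p_{z'},X)$$
is smooth near $0$. The same bounds justify the interchanges below.

Let $\Lambda f$ be the derivative of (6) at $\phi$ in the direction $\phi f$, extended linearly to complex $f$. It vanishes on constants. We have $Q_t\Phi_s(y)=e^{\mathrm i\rho sy+\rho s^2/2}$ and $\mathbb E\,Q_t\Phi_s(x+\sqrt t\,\xi)=\Phi_{\rho s}(x)$. Therefore
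$$\Lambda\Phi_s=-\int\rho\,(\rho^2s^2+\mathrm i\rho sx)\,\Phi_{\rho s}\,\nu(dt)=-\int\rho\,s\,\partial_s[\Phi_{\rho s}]\,\nu(dt).\tag{7}$$

### B.3 The sampler response

Define
$$J(s,v)=\frac{d}{d\varepsilon}\,\mathbb E_{S(\phi(1+\varepsilon f_s))}\,f_v\,\Big|_{\varepsilon=0}.$$
We show that both samplers satisfy $S(\phi)=\mathcal N(0,1-c)$ with $0<c<1$, and that
$$J(s,v)=\sum_{i\in I}e^{(c_is^2+cv^2)/2}\sum_{l\ge0}m_{i,l}\,(sv)^{2l+1},\tag{8}$$
where $I$ is finite, the $c_i\ge0$ are distinct, and all $m_{i,l}>0$.

**Power tempering.** Here $c=1-1/\alpha$, and
$$J(s,v)=\alpha\operatorname{Cov}_{S_\alpha(\phi)}(f_s,f_v)=\alpha\,e^{c(s^2+v^2)/2}\sinh(sv/\alpha).$$
So (8) holds with $I=\{1\}$, $c_1=c$ and $m_{1,l}=\alpha^{-2l}/(2l+1)!$.

**DDIM.** Let $\rho_i=(1+t_i)^{-1}$ and $\kappa_i=1-\rho_ih_i$. The recursion (4) reads
$$x_{i+1}=\kappa_ix_i+h_i\psi_{t_i}'(x_i).$$
At $p=\phi$, put $\eta_i=\rho_i\operatorname{Var}x_i$. Our assumptions give $0<\kappa_i\le\rho_i(1+\sqrt{t_it_{i+1}})$. Hence
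$$\frac{\eta_{i+1}}{\eta_i}\le\frac{(1+\sqrt{t_it_{i+1}})^2}{(1+t_i)(1+t_{i+1})}<1,\qquad \eta_0=1 .$$
The numbers $c_i=\rho_i(1-\eta_i)$ therefore satisfy $0=c_0<c_1<\dots<c_N=c<1$.

The derivative of $x_N$ in the direction $\phi f_s$ is
$$\sum_{i<N}w_i\,s\,e^{\rho_is^2/2}\cos(\rho_isx_i),\qquad w_i=\rho_ih_i\prod_{i<j<N}\kappa_j>0 .$$
Multiply this by $f_v'(x_N)=ve^{v^2/2}\cos(vx_N)$ and take the Gaussian expectation. With $\tau_i=\rho_i\operatorname{Cov}(x_i,x_N)>0$, we get
$$J(s,v)=sv\sum_{i<N}w_i\,e^{(c_is^2+cv^2)/2}\cosh(\tau_isv).$$
So (8) holds with $I=\{0,\dots,N-1\}$ and $m_{i,l}=w_i\tau_i^{2l}/(2l)!$.

### B.4 The form and its differential at the Gaussian

We have $\mathbb E_{S(\phi)}\Phi_{\rho s}=e^{c\rho^2s^2/2}$, which is real. By (7), at $z=0$,
$$\omega=-\Bigl(\int c\,\rho^3e^{c\rho^2/2}\,\nu(dt)\Bigr)\,dz_0\ne0.\tag{9}$$

Write $J(s,v)=\sum_{a,b\ge0}J_{ab}\,s^{2a+1}v^{2b+1}$, and set
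$$\gamma_b=(2b+1)\int\rho^{2b+2}\,\nu(dt),\qquad\text{so that}\quad 0<\gamma_b\le(2b+1)\gamma_0 .$$
For $j,j'\ge1$, equation (7) gives
$$\partial_{z_j}\partial_{z'_{j'}}F(0,0)=-\int\rho\,v\,\partial_v\bigl[J(s_j,\rho v)\bigr]\Big|_{v=s_{j'}}\nu(dt)=-\sum_{a,b}\gamma_bJ_{ab}\,s_j^{2a+1}s_{j'}^{2b+1}.$$
The terms with two $z'$-derivatives cancel in $d\omega$. Thus, at $z=0$, we have $d\omega(\partial_j,\partial_{j'})=\Omega(s_j,s_{j'})$, where $\Omega$ is the entire function
$$\Omega(s,v)=\sum_{a,b}\Omega_{ab}\,s^{2a+1}v^{2b+1},\qquad\Omega_{ab}=\gamma_aJ_{ba}-\gamma_bJ_{ab}.$$

### B.5 The differential has infinite rank

**Lemma 9.** *In cases (ii) and (iii), the matrix $(\Omega_{ab})_{a,b\geq0}$ has infinite rank.*

*Proof.* We use an elementary uniqueness fact. Suppose that a finite sum $\sum_i\lambda_i^bR_i(b)$, with distinct $\lambda_i>0$ and rational functions $R_i$, vanishes for all large integers $b$. Then every $R_i$ is zero, since otherwise the nonzero term with the largest base would dominate.

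By (8),
$$J_{ab}=\sum_{i\in I}\ \sum_{l\le\min(a,b)}m_{i,l}\,\frac{(c_i/2)^{a-l}}{(a-l)!}\,\frac{(c/2)^{b-l}}{(b-l)!}.$$
Let $I_+=\{i\in I:c_i>0\}$ and $M_j=\sum_{i\in I}m_{i,j}$. The ratio $b!/(b-l)!$ is a monic polynomial in $b$ of degree $l$. Hence, for $b>j$,
$$2^bb!\,J_{jb}=c^bP_j(b),\qquad 2^bb!\,J_{bj}=\sum_{i\in I_+}c_i^b\,P_{ij}(b).$$
Here $P_j$ and $P_{ij}$ are polynomials of degree exactly $j$, with leading coefficients $M_j(2/c)^j$ and $m_{i,j}(2/c_i)^j$ respectively.

Suppose the rank is finite. Then for every sufficiently large $a$, row $a$ is a combination of earlier rows. That is, $\sum_{j\le a}\pi_j\Omega_{jb}=0$ for all $b$, with $\pi_a=1$. Solving for $\gamma_b$ gives, for all large $b$,
$$\gamma_b=\sum_{i\in I_+}(c_i/c)^b\,R_i(b),\qquad R_i=\frac{\sum_{j\le a}\pi_j\gamma_jP_{ij}}{\sum_{j\le a}\pi_jP_j}.\tag{10}$$
By the uniqueness fact, the functions $R_i$ do not depend on $a$. Let $L_i=\lim_{b\to\infty}R_i(b)$. Comparing leading coefficients in (10) gives
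$$L_i\,(c_i/c)^a=\gamma_a\,\frac{m_{i,a}}{M_a}\qquad\text{for all }i\in I_+\text{ and all large }a.\tag{11}$$

**Power tempering.** Equation (11) says that $\gamma_a=L_1$ for all $a\ge a_0$, for some $a_0$. Equivalently,
$$\int\rho^{2a+2}\,\nu(dt)=L_1\int_0^\infty\rho^{2a+2}\,dt\qquad(a\ge a_0).$$
Push the finite measures $\rho^{2a_0+2}\,\nu(dt)$ and $L_1\rho^{2a_0+2}\,dt$ forward to $[0,1]$ by the injective map $t\mapsto\rho^2$. The images have the same moments, so they are equal by the Weierstrass theorem. Hence $\nu=L_1\,dt$, which is excluded in case (ii).

**DDIM.** If $N=1$, then $I_+$ is empty and (10) contradicts $\gamma_b>0$. If $N\ge2$, equation (11) with $i=1$ gives, for large $a$,
$$\gamma_a=L_1\sum_{j\in I}\frac{w_j}{w_1}\left(\frac{c_1\tau_j^2}{c\,\tau_1^2}\right)^{a}.$$
This is a sum of exponentials with constant coefficients. By the uniqueness fact, each $R_i$ in (10) is constant, so $R_i=L_i$. Summing (11) over $I_+=I\setminus\{0\}$ now gives
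$$\gamma_a=\gamma_a\Bigl(1-\frac{m_{0,a}}{M_a}\Bigr)<\gamma_a ,$$
a contradiction. ∎

### B.6 Completion of the proof

The functions $\Omega(s,\cdot)$, $s\in\mathbb R$, span an infinite-dimensional space. Otherwise their derivatives in $s$ at $0$ would lie in a fixed finite-dimensional space, contradicting Lemma 9. The kernel $\Omega$ therefore has nonzero minors of every size. It is odd in each variable, so for each $k$ there are distinct positive frequencies for which the matrix $(\Omega(s_j,s_{j'}))_{j,j'}$ has rank at least $2k$.

By (9), the kernel of $\omega$ at $z=0$ is the hyperplane $z_0=0$. On this hyperplane $d\omega$ has rank at least $2k$. Hence $\omega\wedge(d\omega)^k\ne0$ at $z=0$. Also, at $z=0$,
$$\partial_{z_0}H_\alpha(p_z)=\frac{\alpha}{1-\alpha}\bigl(e^{(1-1/\alpha)/2}-1\bigr)\neq0 .$$
Lemma 2 now gives (ii), (iii) and the statement about $H_\alpha$, through subfamilies of $\{p_z\}$ arbitrarily close to $\phi$. ∎
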